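# How Much Does Negative Error Correlation Guarantee? Sharp Limits on Robust Human-AI Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Byun and Wilder (2026) showed that a decision maker who is unsure of an AI's quality can still benefit from it when human and AI errors are jointly Gaussian and negatively correlated. We study how far this guarantee extends when the dependence between the errors need not be Gaussian. Let $\rho$ be a lower bound on the partial correlation between the AI signal and the truth, given the human signal. Under squared loss, the guaranteed gain is $\rho^2$. Under every non-quadratic convex loss of at most exponential growth, we show that it is smaller than any power of $\rho$. This holds even when each error is Gaussian and the decision maker knows the whole distribution. For the loss $|\theta-d|^p$ with $1\le p<2$, the optimal guarantee is $\exp(-(C_p+o(1))\log^2(1/\rho))$, and we determine the constant $C_p$. For $p>2$ and for binary decisions, the guarantee is zero when $\rho$ is small. For suitable binary decisions, an AI can be useless even when the error correlation is arbitrarily close to $-1$.

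## 1 Introduction

People who consult an AI system rarely know how accurate it is on the task in front of them. Byun and Wilder (2026) identified a simple belief that justifies using it anyway. In a linear model with jointly Gaussian errors, it is enough that the AI signal is positively related to the truth and that its errors are *negatively correlated* with the human's. They prove this for mean squared error and for a binary investment decision. For mean squared error, they also treat non-Gaussian models under a stronger dependence condition. They then evaluate language models by the correlation of their errors with those of human forecasters.

If error correlation is to guide evaluation or training, we should know what it certifies. Users have different objectives, and a model tuned to reach a given correlation has no reason to produce jointly Gaussian errors. We keep the Gaussian state, the linear signals, the Gaussian human error and the independence of errors from the state. We drop only the joint normality of the errors. Our question is: for which losses does the guarantee survive, and how large is it?

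The answer singles out squared loss. With jointly Gaussian errors, a partial correlation $\rho$ is worth order $\rho^2$ under every convex loss we consider. For any loss that is not quadratic, we can change only the way the two errors are coupled and reduce this value below every power of $\rho$. The covariance matrix stays the same, as does the joint law of each signal with the truth.

We then find the exact limit for power losses. Under absolute error, a positive gain can always be secured, though not always by a rule that is affine in the AI signal. We construct a nonlinear rule and a matching hard instance. The optimal exponent is set by the first complex zero of the error function. For powers above two and for investment decisions, the gain can vanish altogether. These results suggest that an error correlation should be read as evidence about mean squared error only.

## 2 Related Work

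**Human-AI Decision Making.** Our model and question come from Byun and Wilder (2026). Steyvers et al. (2022), Amin et al. (2026) and Guo et al. (2026) relate complementarity to dependence between human and AI in parametric models. Alonso et al. (2026) study an AI with a certified payoff in a finite decision problem and show that unrestricted dependence removes complementarity. Our negative results hold although the error correlation is known and favorable.

**Forecast Combination.** Error covariances determine the best linear combination under squared loss (Bates and Granger, 1969). Elliott and Timmermann (2004) show that asymmetric losses and skewed errors change the optimal weights. Levy and Razin (2022) study ambiguity about the dependence between forecasts. We bound the value of all combination rules, in the worst case over distributions with given covariances.

**Linearity of Bayes Estimators.** The closest work technically is by Barnes et al. (2024). They show that, under Gaussian noise, only Gaussian priors have a linear optimal $L^p$ estimator when $1\le p\le2$, whereas sinusoidal perturbations of Gaussians also do when $p>2$. We borrow their convolution formulation, their use of positivity to control local mass, and their observation that complex zeros of the error function give signed solutions. Our example for $p>2$ adapts their construction. Barnes and Dytso (2025) use Fourier division, as we do, to prove stability for $p=1$. They assume a bounded density and pointwise control of the conditional median. What is new here is the result for all convex losses, the sharp rate in expected loss, and a single rule that attains this rate when the AI's quality is unknown.

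## 3 Model and Limits for Human-AI Complementarity

The state and the two signals are

$$\theta\sim N(0,\sigma_\theta^2),\qquad \phi_H=\theta+\epsilon_H,\qquad \phi_{AI}=\lambda\theta+\epsilon_{AI}.$$

The pair $(\epsilon_H,\epsilon_{AI})$ is independent of $\theta$. We assume that $\epsilon_H\sim N(0,s^2)$ and that $\epsilon_{AI}$ has mean zero and finite variance. Write $\gamma=\mathrm{Cov}(\epsilon_H,\epsilon_{AI})$. The numbers $\sigma_\theta,s>0$ are fixed. A *world* $\xi$ specifies $\lambda$ and the joint law of the errors. The decision maker considers a set $\mathcal U$ of worlds, subject to the condition used by Byun and Wilder.

**Assumption 3.1.** All worlds in $\mathcal U$ give the same law to $(\phi_H,\phi_{AI})$.

Let $\nu=s/\sigma_\theta$. We choose units so that $\mathrm{Var}(\theta\mid\phi_H)=1$, which means $s^2=1+\nu^2$. Put

$$X=\mathbb E[\epsilon_H\mid\phi_H]=\nu^2\phi_H/s^2,\qquad Z=\theta-\mathbb E[\theta\mid\phi_H].$$

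Then $X\sim N(0,\nu^2)$ and $Z\sim N(0,1)$ are independent, and

$$\theta=X/\nu^2+Z,\qquad \epsilon_H=X-Z. \tag{1}$$

Let $r$ be the residual from the linear regression of $\phi_{AI}$ on $\phi_H$. We assume $\mathrm{Var}(r)>0$ and set $R=r/\sqrt{\mathrm{Var}(r)}$, which the decision maker can compute. The *margin* of a world is the partial correlation

$$\rho(\xi)=\mathbb E[ZR]=\frac{\kappa}{\sqrt{\mathrm{Var}(r)}},\qquad \kappa=\mathrm{Cov}(Z,\phi_{AI})=\lambda-\frac{\gamma}{s^2}.$$

The hypotheses of Byun and Wilder's Proposition 3.4 say that $\lambda$ is bounded below by a positive number and that $\gamma\le0$. They therefore give a positive lower bound on the margin.

An action $d\in\mathbb R$ incurs loss $\ell(\theta-d)$. Throughout, $\ell\ge0$ is convex, tends to infinity in both directions, and grows at most exponentially. Let $\psi$ be its right derivative. After translating actions, we may assume $\mathbb E\psi(Z)=0$. The best human-only rule is then $d_H=\mathbb E[\theta\mid\phi_H]$. Writing $L_\xi$ for expected loss, define the *guaranteed gain*

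$$G_\ell(\rho)=\inf_{\mathcal U}\ \sup_d\ \inf_{\xi\in\mathcal U}\ \big[L_\xi(d_H)-L_\xi(d)\big].$$

Here $\mathcal U$ ranges over sets whose worlds all have margin at least $\rho$, and $d$ ranges over all functions of the two signals.

As a benchmark, consider the rule $d_H+\rho R$. Its error has variance at most $1-\rho^2$. With jointly Gaussian errors, it gains at least $\mathbb E\ell(Z)-\mathbb E\ell(\sqrt{1-\rho^2}\,Z)$, which is of order $\rho^2$ for every $\ell$. For $\ell(z)=z^2$, normality is not needed and $G_\ell(\rho)=\rho^2$.

Our negative results take a strong form. Call a world *favorable Gaussian* if its errors are jointly Gaussian, $\lambda>0$ and $\gamma\le0$. Such worlds exist with every margin in $(0,1)$. A *recoupling* of a world keeps $\lambda$, $\gamma$ and the marginal law of each error. It thus has the same covariance matrix and margin, and the same laws of $(\theta,\phi_H)$ and $(\theta,\phi_{AI})$. Let

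$$V_\ell(\xi)=L_\xi(d_H)-\inf_d L_\xi(d)$$

be the gain of a decision maker who knows $\xi$. Taking $\mathcal U=\{\xi\}$ shows that $G_\ell(\rho(\xi))\le V_\ell(\xi)$.

**Proposition 3.2.** *Suppose $\ell$ is not a quadratic polynomial. There are $a,\rho_0>0$, depending only on $\ell$ and $\nu$, such that every favorable Gaussian world with margin $\rho\le\rho_0$ has a recoupling $\xi$ with*

$$G_\ell(\rho)\le V_\ell(\xi)\le\exp\big(-a\log^2(1/\rho)\big).$$

This covers the absolute, quantile, Huber and asymmetric squared losses, among others.

To explain the construction, let $g_v$ denote the $N(0,v)$ density and define

$$K=\psi g_1,\qquad k(z)=\int_z^\infty K(u)\,du,\qquad \hat k(t)=\int k(z)e^{itz}\,dz.$$

The AI's new information is $\phi_{AI}-\lambda\phi_H$, which is a signal about $\epsilon_H$. If this signal reweights the law of $\epsilon_H$ by $1+M(\epsilon_H)$, then the first-order condition for the action moves by a multiple of $(K*M)(X)$. Each zero of $\hat k$ gives an oscillating function $M$ that is correlated with $\epsilon_H$ and satisfies $K*M=0$. Only quadratic losses have no such zero. When the zero is not real, $M$ grows exponentially, so an oscillation of initial size $\rho$ must be cut off at distance of order $\log(1/\rho)$. The AI is of appreciable use only when $X$ falls that far into its Gaussian tail.

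### 3.1 Sharp Rates for Power Losses

Write $G_p$ for the guarantee under $\ell(z)=|z|^p$. For $1\le p<2$, let

$$b_p=\min\Big\{|\mathrm{Im}\,\zeta| : {}_1F_1\big(1-\tfrac p2;\tfrac32;\tfrac{\zeta^2}{2}\big)=0\Big\},$$

where ${}_1F_1$ is Kummer's function. Lemma A.3 shows that $0<b_p<\infty$.

**Proposition 3.3.** *(a) If $1\le p<2$, then $G_p(\rho)>0$ for all $\rho\in(0,1]$, and as $\rho\to0$,*

$$G_p(\rho)=\exp\left(-(1+o(1))\,\frac{\log^2(1/\rho)}{2\nu^2b_p^2}\right).$$

*(b) If $p>2$, then $G_p(\rho)=0$ for all sufficiently small $\rho$.*

*In both cases, every favorable Gaussian world with margin $\rho$ has a recoupling whose value $V_\ell$ obeys the stated upper bound.*

For absolute error, the zeros are $i\sqrt2$ times the nonzero zeros of $\mathrm{erf}$. The tabulated first zero $1.4506+1.8809i$ gives $b_1\approx2.05$, so the constant in the exponent is about $0.119/\nu^2$. The margins in (b) need not be tiny. We show that $G_4(\rho)=0$ for all $\rho\le\sqrt3\,e^{-3s^2/2}$, a bound that approaches $0.386$ as $\nu\to0$.

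The rule that attains (a) uses a clipped version of $R$, with a weight that depends on the human signal. It adds a small term in the *magnitude* of the clipped residual. The rule depends only on $p$, $\nu$, $\rho$ and the covariance matrix of the two signals, and it allows any AI error of finite variance. Some nonlinearity is unavoidable.

**Proposition 3.4.** *If $\ell$ is not a quadratic polynomial, there is a world with $\lambda>0$ and $\gamma<0$ in which no rule of the form $w_0(\phi_H)+w_1(\phi_H)\phi_{AI}$ improves on $d_H$.*

This class contains all of Byun and Wilder's prediction rules, including the one based on their nonlinear residual.

### 3.2 Binary Decisions

In the investment problem, $d\in\{0,1\}$ and the utility is $d\,(1\{\theta\ge\tau\}-c)$ for a cost $c\in(0,1)$. The rule $d_H$ now invests when $\mathbb P(\theta\ge\tau\mid\phi_H)\ge c$. Byun and Wilder's Proposition 3.8 improves on $d_H$ in favorable Gaussian worlds. That result cannot do without joint normality.

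**Proposition 3.5.** *Fix $\nu>0$.*

*(a) For every $\tau$ and $c$, each favorable Gaussian world with sufficiently small margin has a recoupling in which $d_H$ is optimal among all rules.*

*(b) For every $\delta>0$, there are $\tau$, $c$ and a world with $\lambda=1$ and $\mathbb E(\epsilon_H+\epsilon_{AI})^2\le\delta$ in which $d_H$ is optimal among all rules.*

In (b), the error correlation tends to $-1$ as $\delta\to0$, and the plain average of the two signals has mean squared error at most $\delta/4$. Even so, the AI never changes the optimal decision. The example has a high threshold and a small cost, as in screening for rare successes.

## 4 Conclusion

Without joint normality, negative error correlation guarantees a gain polynomial in the margin only for quadratic losses. For powers below two we found the optimal guarantee, including the constant in its exponent. For higher powers and investment decisions there may be no gain at all. These results are consistent with those of Byun and Wilder, whose non-Gaussian theorem concerns squared loss and assumes that $\mathbb E[\epsilon_{AI}\mid\epsilon_H]$ is nonincreasing. We leave open the exact margin at which $G_p$ becomes positive for $p>2$, and whether the rate for $p<2$ can be attained when the AI responds nonlinearly to the state.

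## Impact Statement

This work is theoretical. Its examples are worst cases, and we do not claim that current models behave like them. They show that a favorable error correlation cannot replace evaluation on the user's own decision problem.

## References

Alonso, R., Gan, T., and Hu, J. Robust advice from artificial intelligence. arXiv:2612.19770, 2026.

Amin, S., Bennouna, A., Huttenlocher, D., Kong, D., Lyu, L., and Ozdaglar, A. A Bayesian framework for human-AI collaboration: Complementarity and correlation neglect. arXiv:2602.14331, 2026.

Barnes, L. P. and Dytso, A. Functional uniqueness and stability of Gaussian priors in optimal $L^1$ estimation. arXiv:2511.16864, 2025.

Barnes, L. P., Dytso, A., Liu, J., and Poor, H. V. $L^1$ estimation: On the optimality of linear estimators. *IEEE Transactions on Information Theory*, 70(11):8026–8039, 2024.

Bates, J. M. and Granger, C. W. J. The combination of forecasts. *Operational Research Quarterly*, 20(4):451–468, 1969.

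Byun, Y. and Wilder, B. Robust human-AI complementarity under uncertainty. *ICML*, 2026. arXiv:2607.06656.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapters 7 and 13.

Elliott, G. and Timmermann, A. Optimal forecast combinations under general loss functions and forecast error distributions. *Journal of Econometrics*, 122(1):47–79, 2004.

Guo, D., Wu, J., and Yiu, S.-M. When can human-AI teams outperform individuals? Tight bounds with impossibility guarantees. arXiv:2605.08710, 2026.

Levy, G. and Razin, R. Combining forecasts in the presence of ambiguity over correlation structures. *Journal of Economic Theory*, 199, 2022.

Steyvers, M., Tejeda, H., Kerrigan, G., and Smyth, P. Bayesian modeling of human–AI complementarity. *PNAS*, 119(11):e2111547119, 2022.

## A Proofs

The positive constants $a$ and $C$ may change from line to line. They never depend on $\rho$ or on the world. We write $\epsilon=\epsilon_H$, $q=g_{s^2}$ for its density, and $\|M\|=\sup|M|$. A world is specified by $\lambda$ and the conditional law, given $\epsilon$, of

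$$Y=\phi_{AI}-\lambda\phi_H=\epsilon_{AI}-\lambda\epsilon .$$

Note that $\mathrm{Cov}(Y,\epsilon)=-s^2\kappa$. In a known world, observing the two signals is equivalent to observing $(X,Y)$.

### A.1 Auxiliary Lemmas

**Lemma A.1 (Recoupling).** *There is a constant $C_1$, depending only on $\nu$, with the following property. Let $M$ be bounded and measurable with $m=|\mathbb E[\epsilon M(\epsilon)]|>0$. Every favorable Gaussian world with margin $\rho\le m/(3C_1\|M\|)$ has a recoupling $\xi$ in which the density of $Z$ given $(X,Y)=(x,y)$ is proportional to*

$$g_1(z)\big(1+\beta(y)M(x-z)\big),\qquad |\beta(y)|\le C_1\rho/m. \tag{2}$$

*Moreover, for a constant $C$ depending only on $\ell$,*

$$V_\ell(\xi)\le C\,\mathbb E|(K*M)(X)|\,/\,\|M\|. \tag{3}$$

*Proof.* **Step 1: the slope is small.** Since $m\le s\|M\|$, a large $C_1$ ensures $\rho s\le1/4$. In particular $\epsilon_{AI}\ne0$, as otherwise the margin would be $1$. Rescale $\phi_{AI}$ so that $\mathrm{Var}(\epsilon_{AI})=1$. Then

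$$\mathrm{Var}(r)\le\mathrm{Var}(Y)=1+s^2\kappa^2-\gamma^2/s^2 .$$

Hence $\kappa^2\le\rho^2(1+s^2\kappa^2)$, and so $0<\lambda\le\kappa\le2\rho$. It follows that $v=\lambda^2s^2\le1/4$.

**Step 2: the new coupling.** Put $\alpha=-s^2\kappa/\mathbb E[\epsilon M(\epsilon)]$. Given $\epsilon=e$, let $Y$ have density

$$f(y\mid e)=g_{1-v}(y)+\alpha\,\mathbb E\big[M(\epsilon)\,g'_{1/4}(y-\lambda\epsilon)\big]-\alpha M(e)\,g'_{1/4+v}(y).$$

This function integrates to one. Since $|g'_{1/4}|\le Cg_{1/3}$ and $g_{1/3+v}\le\sqrt3\,g_{1-v}$, each of the last two terms is at most $C|\alpha|\|M\|g_{1-v}(y)$ in absolute value. Also $|\alpha|\le2s^2\rho/m$. For large $C_1$, we can therefore write $f(y\mid e)=f_0(y)(1+\beta(y)M(e))$ with $f_0>0$ and $|\beta|\le C_1\rho/m\le1/(3\|M\|)$. Thus $f$ is a density, and Bayes' rule with (1) gives (2).

The density of $\epsilon_{AI}=Y+\lambda\epsilon$ at $t$ is $\mathbb E f(t-\lambda\epsilon\mid\epsilon)$. The first term of $f$ contributes $g_1(t)$. The other two contribute $\pm\alpha\,\mathbb E[M(\epsilon)g'_{1/4+v}(t-\lambda\epsilon)]$ and cancel. So $\epsilon_{AI}\sim N(0,1)$.

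Next, $\mathbb E[Y\mid\epsilon]$ equals $\alpha M(\epsilon)$ plus a constant. This gives $\mathrm{Cov}(Y,\epsilon)=-s^2\kappa$, so $\gamma$ is unchanged.

**Step 3: the value.** The posterior density of $Z$ lies between $g_1/2$ and $2g_1$. If $d_H+u$ is the posterior optimal action, then $\ell(-u)\le\mathbb E\ell(Z-u)\le4\,\mathbb E\ell(Z)$, with expectations under $N(0,1)$. Hence $|u|\le C$. By convexity, the conditional gain is at most $u\,\mathbb E[\psi(Z)\mid x,y]$. By (2) and $\mathbb E\psi(Z)=0$, this is at most $C|(K*M)(x)|/\|M\|$. Averaging gives (3). ∎

**Lemma A.2 (Existence of a zero).** *If $\ell$ is not a quadratic polynomial, then $\hat k$ has a zero $\zeta\in\mathbb C\setminus\{0\}$. For any such zero, there is $w\in\mathbb C$ such that $M_0(x)=\mathrm{Re}(we^{-i\zeta x})$ satisfies $K*M_0=0$ and $\mathbb E[\epsilon M_0(\epsilon)]=1$.*

*Proof.* The function $\psi$ is nondecreasing, has Gaussian mean zero and grows at most exponentially. So $k\ge0$ and $|K(z)|+k(z)\le Ce^{-z^2/3}$. Hence $\hat k$ is entire of order at most two, and $\hat k(0)=\mathbb E[Z\psi(Z)]>0$.

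Suppose $\hat k$ has no zero. By Hadamard's factorization theorem, it is the exponential of a polynomial of degree at most two. Then $k$ is a multiple of a normal density, say with mean $z_0$ and variance $v$. It follows that

$$\psi(z)=-k'(z)/g_1(z)=C(z-z_0)\exp\Big(\frac{z^2}2-\frac{(z-z_0)^2}{2v}\Big).$$

The growth bound excludes $v>1$. If $v<1$, or if $v=1$ and $z_0\ne0$, then $\psi$ tends to zero in at least one direction. This is impossible for a convex loss that tends to infinity in both directions. So $\psi$ is linear, a contradiction.

Now let $\hat k(\zeta)=0$. Then $\int K(z)e^{i\zeta z}dz=i\zeta\hat k(\zeta)=0$, so $K*M_0=0$ for every $w$. Finally, $\mathbb E[\epsilon e^{-i\zeta\epsilon}]=-i\zeta s^2e^{-s^2\zeta^2/2}\ne0$, so $w$ can be chosen as required. ∎

**Lemma A.3 (Power kernels).** *Let $\ell(z)=|z|^p$ with $1\le p<2$.*

*(a) The function $\hat k$ is positive on $\mathbb R$. In each horizontal strip it has finitely many zeros, and $|\hat k(t)|\asymp|t|^{-p-1}$ as $|\mathrm{Re}\,t|\to\infty$. The least distance from a zero to $\mathbb R$ is $b_p\in(0,\infty)$.*

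*(b) The function $k$ is even and decreases on $[0,\infty)$. It satisfies $k\le Cg_1$, and $k(y+u)\le k(y)k(u)/k(0)$ for $y,u\ge0$.*

*Proof.* Expand $\hat k(t)=\mathbb E[\psi(Z)\sin tZ]/t$ in powers of $t$, using $\mathbb E|Z|^{p+2j}=2^j(\frac{p+1}2)_j\,\mathbb E|Z|^p$. With Kummer's transformation (DLMF 13.2.39), this gives, for every $p\ge1$,

$$\frac{\hat k(t)}{p\,\mathbb E|Z|^p}={}_1F_1\big(\tfrac{p+1}2;\tfrac32;-\tfrac{t^2}2\big)=e^{-t^2/2}\,{}_1F_1\big(1-\tfrac p2;\tfrac32;\tfrac{t^2}2\big). \tag{4}$$

For $p<2$, the last series has positive coefficients, so $\hat k>0$ on $\mathbb R$. For $A,B>0$, we have ${}_1F_1(A;B;z)\sim\Gamma(B)e^zz^{A-B}/\Gamma(A)$ as $z\to\infty$ in $|\arg z|\le\pi/4$ (DLMF 13.2.23). This gives the asymptotics in a strip, and hence the finiteness of the zero set there. A zero exists by Lemma A.2.

For (b), write $k(z)=p\int_{|z|}^\infty u^{p-1}g_1(u)\,du$. The bound $k\le Cg_1$ follows from $u^{p-1}\le u$ for $u\ge1$. The integrand is log-concave, so its tail integral $k$ is log-concave on $[0,\infty)$. This implies the last inequality. ∎

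### A.2 Proof of Proposition 3.2

Take $\zeta$ and $M_0$ from Lemma A.2. Put

$$b=|\mathrm{Im}\,\zeta|,\qquad \Lambda=\frac{\log(1/\rho)}{2b+1},\qquad M(x)=M_0(x)\,1\{|x|\le2\Lambda\}.$$

For small $\rho$ we have $\mathbb E[\epsilon M(\epsilon)]\ge1/2$, and hence $\|M\|\ge1/(2s)$. Also $\rho\|M\|\le C\rho e^{2b\Lambda}\to0$. So Lemma A.1 applies.

For $|x|\le\Lambda$, the identity $K*M_0=0$ gives

$$|(K*M)(x)|\le C\int_{|z|>\Lambda}|K(z)|\,e^{b(\Lambda+|z|)}\,dz\le Ce^{-\Lambda^2/4}.$$

For all $x$, we have $|(K*M)(x)|\le C\|M\|$. By (3),

$$V_\ell(\xi)\le Ce^{-\Lambda^2/4}+C\,\mathbb P(|X|>\Lambda)\le\exp\big(-a\log^2(1/\rho)\big)$$

for small $\rho$. ∎

### A.3 Proof of Proposition 3.3

#### Upper bound for $1\le p<2$

We choose $M$ so that $K*M$ vanishes outside a distant interval. The zeros of $\hat k$ are symmetric under $t\mapsto-t$, so some zero $\zeta$ has $\mathrm{Im}\,\zeta=b_p$. Let $B$ be a smooth even probability density supported in $[-1,1]$, narrow enough that $\hat B(\zeta)\ne0$. Define

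$$M_y(x)=\frac1{2\pi}\int\frac{\hat B(t)}{\hat k(t)}\,e^{-it(x-y)}\,dt .$$

By Lemma A.3(a), $\hat B/\hat k$ is integrable. So $M_y$ is real and bounded, and $\|M_y\|$ does not depend on $y$. We have $(k*M_y)(x)=B(x-y)$. Hence $(K*M_y)(x)=-B'(x-y)$ vanishes for $x<y-1$.

Next consider

$$m(y)=\mathbb E[\epsilon M_y(\epsilon)]=\frac{-is^2}{2\pi}\int\frac{t\,\hat B(t)\,e^{-s^2t^2/2}}{\hat k(t)}\,e^{ity}\,dt .$$

Move the contour to a line just above $\mathrm{Im}\,t=b_p$. Lemma A.3(a) and the Gaussian factor justify this. As $y\to\infty$, the residue theorem gives

$$m(y)=e^{-b_py}\Big(\sum_jP_j(y)e^{i\omega_jy}+o(1)\Big).$$

The sum is finite, the $\omega_j$ are distinct real numbers, and the $P_j$ are polynomials. At least one $P_j$ is nonzero, because the integrand has a pole at $\zeta$.

Let $Q(y)=\sum_jQ_je^{i\omega_jy}$ be the coefficient of the highest power of $y$ in this sum. The mean of $|Q|^2$ over an interval of length $I$ is $\sum_j|Q_j|^2+O(1/I)$, uniformly in the position of the interval. Hence there is a fixed $I$ such that, for every large $\Lambda$, some $y\in[\Lambda,\Lambda+I]$ satisfies $|m(y)|\ge ae^{-b_p\Lambda}$.

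Take $\Lambda=b_p^{-1}\log(1/\rho)-C$, with $C$ large enough that Lemma A.1 applies to this $M_y$. Then (3) gives

$$V_\ell(\xi)\le C\,\mathbb P(X\ge\Lambda-1)\le\exp\left(-(1-o(1))\frac{\log^2(1/\rho)}{2\nu^2b_p^2}\right).$$

#### Lower bound for $1\le p<2$

Fix $0<b'<b<b_p$, and define

$$W(x)=\frac1{2\pi}\int\frac{e^{-s^2t^2/2}}{\hat k(t)}\,e^{-itx}\,dt .$$

Then $W$ is real and $W*k=q$. Moving the contour to $\mathrm{Im}\,t=\pm b$ shows that $|W(x)|+|W'(x)|\le Ce^{-b|x|}$.

For small $\rho$, put $\Lambda=\log(1/\rho)/b'$ and $T=\rho^{-4}$. Let $\chi$ clip its argument to $[-T,T]$, and let $J$ clip its argument to $[-1,1]$. Our rule is $d=d_H+\eta h$, where

$$h=\frac{1\{|X|\le\Lambda\}}{g_{\nu^2}(X)}\Big(W(X)\,\chi(R)-C_0e^{-b\Lambda}J(X)\,|\chi(R)|\Big). \tag{5}$$

The constant $C_0$ is fixed in Step 2 and the step size $\eta$ in Step 5. Neither depends on the world. Fix any world with margin $\mu\in[\rho,1]$.

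**Step 1: express the margin through the errors.** Let $D=R-\mu X$. This is a linear combination of $\theta$, $\epsilon$ and $\epsilon_{AI}$. By (1), $\mathbb E[\theta R]=\mu$ and $\mathbb E[\theta X]=1$, so its coefficient on $\theta$ is zero. Thus $(D,\epsilon)$ is independent of $\theta$. Also $\mathbb E[D\epsilon]=-\mu s^2$ and $\mathbb ED^2=1+\mu^2\nu^2\le s^2$. Define

$$n(e)=\mathbb E[\chi(D)\mid\epsilon=e],\qquad \bar n(e)=\mathbb E\big[\,|\chi(D)|\mid\epsilon=e\big].$$

Then $|n|\le\bar n\le T$. Independence gives $\mathbb E[\chi(D)\mid X,Z]=n(X-Z)$, and likewise for $\bar n$. By the Hölder and Chebyshev inequalities,

$$\mathbb E\big[|\epsilon D|\,1\{|D|>T\}\big]\le\|\epsilon\|_4\,\|D\|_2\,\mathbb P(|D|>T)^{1/4}\le C\rho^2 .$$

Since $q'(e)=-eq(e)/s^2$, we obtain

$$\mu\le\int q'n+C\rho^2. \tag{6}$$

**Step 2: restrict to $|x|\le\Lambda$.** We claim that for all $y$,

$$\Big|q'(y)-\int_{-\Lambda}^{\Lambda}W'(x)k(y-x)\,dx\Big|\le Ce^{-b\Lambda}\big(k(y-\Lambda)+k(y+\Lambda)\big)+|q'(y)|\,1\{|y|>\Lambda\}. \tag{7}$$

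For $|y|\le\Lambda$, the left side equals $|\int_{|x|>\Lambda}W'(x)k(y-x)\,dx|$. The claim follows because $k$ decreases away from zero. For $y>\Lambda$, substitute $x=\Lambda-u$ and use Lemma A.3(b):

$$\int_{-\Lambda}^{\Lambda}e^{-b|x|}k(y-x)\,dx\le e^{-b\Lambda}\int_0^\infty e^{bu}k(y-\Lambda+u)\,du\le Ce^{-b\Lambda}k(y-\Lambda).$$

The case $y<-\Lambda$ is symmetric. This proves (7).

Let $F=k*n$ and $\bar F=k*\bar n$. Then $|F|\le\bar F$, $F'=-K*n$ and $\bar F'=-K*\bar n$. Apply (7) to the integral in (6). The last term of (7) contributes at most $2Tq(\Lambda)=o(\rho^2)$. Integrating $\int_{-\Lambda}^\Lambda W'F$ by parts, we find a constant $C_0=C_0(p,\nu,b)$ such that

$$\mu\le\int_{-\Lambda}^{\Lambda}W\,(K*n)+C_0e^{-b\Lambda}\big(\bar F(\Lambda)+\bar F(-\Lambda)\big)+C\rho^2. \tag{8}$$

**Step 3: control the boundary terms.** The values $\bar F(\pm\Lambda)$ may be large, since $D$ is only known to have finite variance. The second term of (5) compensates for this. Integration by parts gives

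$$\bar F(\Lambda)+\bar F(-\Lambda)=\int_{-1}^1\bar F-\int_{-\Lambda}^{\Lambda}J\,(K*\bar n).$$

Because $k\le Cg_1$ and $s>1$, we have $k(x-y)\le Cq(y)$ for $|x|\le1$. Hence $\int_{-1}^1\bar F\le C\,\mathbb E|D|\le C$. Substituting into (8),

$$\mu\le\int_{-\Lambda}^{\Lambda}\Big(W\,(K*n)-C_0e^{-b\Lambda}J\,(K*\bar n)\Big)+Ce^{-b\Lambda}+C\rho^2. \tag{9}$$

**Step 4: replace $D$ by the observable $R$.** Define

$$N(x)=\mathbb E[\psi(Z)\chi(R)\mid X=x],\qquad \bar N(x)=\mathbb E\big[\psi(Z)|\chi(R)|\mid X=x\big].$$

Given $X=x$, we have $R=D+\mu x$. Since $|\chi|$ is 1-Lipschitz, $|\bar N(x)-(K*\bar n)(x)|\le C|x|$. Since $\mathbb E\psi(Z)=0$,

$$N(x)-(K*n)(x)=\mathbb E\big[\psi(Z)\big(\chi(D+\mu x)-\chi(D)-\mu x\big)\mid X=x\big].$$

The inner difference is at most $\mu|x|$ in absolute value. For $|x|\le\Lambda\le T/2$, it vanishes unless $|D|>T/2$. Therefore, for any fixed $A>0$,

$$\int_{-\Lambda}^{\Lambda}|W|\,|N-K*n|\le\mu\Big(C\int_{|x|>A}|xW(x)|\,dx+C_A\,\mathbb E\big[|\psi(Z)|\,1\{|D|>T/2\}\big]\Big).$$

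The last expectation is at most $C/T$ by Cauchy–Schwarz. Letting $\rho\to0$ and then $A\to\infty$, the right side is $\mu\cdot o(1)$, uniformly over worlds.

Combining these bounds with (5) and (9) gives

$$\mathbb E[\psi(Z)h]=\int_{-\Lambda}^{\Lambda}\big(WN-C_0e^{-b\Lambda}J\bar N\big)\ge(1-o(1))\mu-C\Lambda^2e^{-b\Lambda}-C\rho^2\ge\frac\rho2 \tag{10}$$

for small $\rho$. The last step uses $e^{-b\Lambda}=\rho^{b/b'}$ and $b>b'$.

**Step 5: choose the step size.** We have $|h|\le H(X)$, where $H(x)=CT\,1\{|x|\le\Lambda\}/g_{\nu^2}(x)$. This envelope satisfies

$$\mathbb EH(X)^2\le CT^2\Lambda\,e^{\Lambda^2/(2\nu^2)}.$$

The function $u\mapsto\ell(z-u)-\ell(z)+u\psi(z)$ is convex and nonnegative. On $[-U,U]$, it is therefore at most the sum of its endpoint values, which is $\ell(z-U)+\ell(z+U)-2\ell(z)$. The standard Gaussian expectation of this sum is at most $CU^2$ for all $U\ge0$. Indeed, that expectation is smooth and even in $U$, vanishes at zero, and grows like $U^p$.

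Apply this with $U=\eta H(X)$. Since $X$ and $Z$ are independent, (10) gives

$$L_\xi(d_H)-L_\xi(d_H+\eta h)\ge\eta\rho/2-C\eta^2\,\mathbb EH(X)^2 .$$

The maximizing $\eta$ does not depend on the world, and it yields

$$G_p(\rho)\ge a\rho^{10}\Lambda^{-1}e^{-\Lambda^2/(2\nu^2)} .$$

Since $b'<b_p$ was arbitrary, this matches the upper bound. Positivity for all $\rho$ follows because $G_p$ is nondecreasing. This proves (a).

#### The case $p>2$

Here $\hat k$ has a real zero, as shown by Barnes et al. (2024). We include a short proof. Otherwise $\hat k>0$ on $\mathbb R$. A bounded continuous integrable function with a positive Fourier transform has an integrable transform, so for $|z|\le1$,

$$k(0)-k(z)=\frac1{2\pi}\int(1-\cos tz)\,\hat k(t)\,dt\ge az^2 .$$

This contradicts $k(0)-k(z)=O(|z|^p)$ as $z\to0$.

Let $\omega\ne0$ be a real zero, and put $M(x)=\sin\omega x$. Then $K*M=0$ and $\mathbb E[\epsilon M(\epsilon)]=\omega s^2e^{-\omega^2s^2/2}\ne0$. For small $\rho$, Lemma A.1 gives a recoupling with $V_\ell=0$. This proves (b).

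For $p=4$, (4) gives $\omega=\sqrt3$. Take $Y\in\{-1,1\}$ with $\mathbb E[Y\mid\epsilon]=-\sin(\sqrt3\,\epsilon)$. Then $\mathbb E[\psi(Z)\mid X,Y]=0$, so $d_H$ is optimal. Here $\kappa=\sqrt3\,e^{-3s^2/2}$ and $\mathrm{Var}(r)\le1$, so the margin is at least $\kappa$. Any $\lambda\in(0,\kappa)$ gives $\gamma<0$. ∎

### A.4 Proof of Proposition 3.4

Take $M_0$ from Lemma A.2. Set $Y=\mathbb EM_0(\epsilon)-M_0(\epsilon)$ and $\lambda=1/(2s^2)$. Then $Y$ has finite variance and $\gamma=\lambda s^2-1=-1/2$. Also $\mathbb E[\psi(Z)Y\mid X]=-(K*M_0)(X)=0$.

A rule of the stated form can be written as $d_H+u_0(X)+u_1(X)Y$. By convexity, its conditional loss given $X$ is at least

$$\mathbb E\ell(Z)-u_0(X)\,\mathbb E\psi(Z)-u_1(X)\,\mathbb E[\psi(Z)Y\mid X]=\mathbb E\ell(Z).$$

This is the loss of $d_H$. ∎

### A.5 Proof of Proposition 3.5

By (1), given $X=x$, the investment succeeds exactly when $\epsilon\le t(x)$, where $t(x)=s^2x/\nu^2-\tau$. This event has conditional probability $\bar\Phi(\tau-x/\nu^2)$, where $\bar\Phi$ is the standard normal tail.

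**Part (a).** The function $\Pi(x)=\bar\Phi(\tau-x/\nu^2)-c$ is strictly increasing and has a simple zero $x_0$. So $|\Pi(x)|\ge a\min\{1,|x-x_0|\}$. For bounded $M$, the function

$$S(x)=\int\big(1\{e\le t(x)\}-c\big)\,g_1(x-e)\,M(e)\,de$$

is bounded and Lipschitz.

The linear functional $M\mapsto S(x_0)$ has a kernel with a jump, whereas $M\mapsto\mathbb E[\epsilon M(\epsilon)]$ has a continuous nonzero kernel. They are not proportional. We can thus fix a bounded $M$ with $S(x_0)=0$ and $\mathbb E[\epsilon M(\epsilon)]\ne0$. For this choice, $|S|\le C|\Pi|$.

In the recoupling of Lemma A.1, the posterior payoff from investing has the sign of $\Pi(x)+\beta(y)S(x)$. Since $|\beta|\le C\rho$, this is the sign of $\Pi(x)$ when $\rho$ is small. Hence $d_H$ is optimal.

**Part (b), Step 1: the world.** Round $-2\epsilon$ to a sufficiently fine and wide finite grid. With a small probability, replace the result by a uniformly random grid point. This gives a variable $Y_0$ with $\mathbb E(Y_0+2\epsilon)^2\le\delta/2$. Its likelihoods $n_y(e)=\mathbb P(Y_0=y\mid\epsilon=e)$ are all at least some $a_0>0$.

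For $e\le-\tau/2$, replace $n_y(e)$ by the constant $n_y^*=\mathbb E[n_y(Z)\mid Z>-\tau/2]$. The new likelihoods, still denoted $n_y$, sum to one and are at least $a_0$. They satisfy $\mathbb En_y(Z)=n_y^*$. For large $\tau$, the resulting variable $Y_1$ has $\mathbb E(Y_1+2\epsilon)^2\le\delta$.

Set $\lambda=1$ and $\epsilon_{AI}=\epsilon+Y_1-\mathbb EY_1$. Then $\mathbb E(\epsilon+\epsilon_{AI})^2=\mathrm{Var}(Y_1+2\epsilon)\le\delta$. Take $c=\bar\Phi(\tau)$, so that $d_H=1\{X\ge0\}$.

**Part (b), Step 2: the decision is unchanged.** Let $P_y(x)$ be the probability of success given $(X,Y_1)=(x,y)$, and let $\Delta_y(x)=\mathbb En_y(x-Z)$. Then $a_0\le\Delta_y\le1$, $|\Delta_y'|\le1$ and $\Delta_y(0)=n_y^*$.

Suppose $x\le1$ and $\tau\ge2s^2/\nu^2$. Then $t(x)\le-\tau/2$, so

$$P_y(x)=\bar\Phi(\tau-x/\nu^2)\,\Delta_y(0)/\Delta_y(x).$$

In particular $P_y(0)=c$. The bound $g_1(u)/\bar\Phi(u)\ge u$ gives

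$$(\log P_y)'(x)\ge\nu^{-2}(\tau-\nu^{-2})-1/a_0>0$$

for large $\tau$.

For $x\ge1$, we have $P_y(x)\ge a_0\bar\Phi(\tau-\nu^{-2})$, which exceeds $\bar\Phi(\tau)=c$ for large $\tau$. Thus $P_y(x)-c$ has the sign of $x$ for every $x$ and $y$, and $d_H$ is optimal. ∎
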